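# The price of recursion in the identification of linear systems driven by subordinated Brownian motion

Claude

*Autonomous unpublished manuscript*

Recursive identification rests on the principle that little is lost by processing the data as they arrive. For prediction error and least squares methods this is well established, see [11], [6] and [8]. Gerencsér and Mánfay [7] apply the principle to Lévy-driven systems: they turn an off-line empirical characteristic function (ECF) method into a recursion with the same asymptotic covariance. Here we compare the *best* on-line method with the *best* off-line method. We show that the principle can fail and determine by how much.

We consider scalar, stable, minimum-phase systems of fixed order. The noise is a normal variance mixture with an exponential moment, plus an unknown drift; increments of subordinated Brownian motion are the main example. Memory is counted in bits. Let $N_{\rm off}$ be the minimax sample size needed for accuracy $r$, and let $N_{\rm on}$ be the same for algorithms whose memory is a sufficiently large power of $\log(1/r)$. Up to powers of $\log(1/r)$ we prove the following.

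1. For every such noise, $N_{\rm on}$ and $N_{\rm off}$ are explicit functionals of the characteristic function. A recursive ECF method attains $N_{\rm on}$ without an initial guess and without using the noise law.
2. We always have $N_{\rm on}\le N_{\rm off}^{4/3}$, and $N_{\rm off}^{1/2}$ bits always suffice to remove the loss. Both exponents are sharp. For compound Poisson noise with Gaussian jumps and large intensity $\lambda$, and $r=e^{-2\lambda}$, we get $N_{\rm off}=e^{\lambda}$ and $N_{\rm on}=e^{4\lambda/3}$.
3. The gap does not depend on the drift being unknown. For an AR(1) system with the same noise, now completely known, $N_{\rm on}=e^{6\lambda/5}$.

We also construct one fixed Lévy noise with the following property along a sequence of sample sizes $N$. With $N^{1/2+o(1)}$ bits the error is smaller than every power of $1/N$, while with $N^{1/2-\epsilon}$ bits no algorithm guarantees accuracy $N^{-1/2-\epsilon}$.

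Memory lower bounds for regression are known in growing dimension, see [13] and the survey [1]. We know of no earlier separation for systems of fixed order. Our lower bound builds on the work of Lovett and Zhang [12] on the needle problem.

The closest statistical work concerns independent data of which an unknown part is very precise. There a threshold of $N^{1/4}$ precise observations was found by Liang and Yuan [10] and Compton and Valiant [4]. Compton and Schramm [3] reach it in regression by a multi-scale method, and give statistical query evidence that it is a computational barrier. Our exponent $4/3$ corresponds to this threshold, which here becomes an unconditional limit on recursions. The off-line half of our result is a time series counterpart of the Hellinger-rate theorems in [5] and [3].

## 1. Recursive estimation with finite memory

The data are generated, with zero initial conditions, by
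$$
y=A(\theta^*,q^{-1})e,\qquad e_t=\mu^*+w_t,\quad t\ge1 .
$$
The unknown parameter is $x^*=(\theta^*,\mu^*)\in D=\Theta\times[-1,1]$.

**Condition 1.1.** The set $\Theta\subset\mathbb R^d$, $d\geq 1$, is compact with non-empty interior. We have $A=A_+/A_-$, where $A_\pm(\theta,z)$ are polynomials of degree at most $k$ with constant term $1$, no zeros in $|z|\le1$, and coefficients Lipschitz in $\theta$. For some $c>0$,
$$\|A(\theta,\cdot)-A(\theta',\cdot)\|_{H^2}\ge c|\theta-\theta'|.$$

**Condition 1.2.** The $w_t$ are independent copies of $w=\sqrt V Z$, where $Z$ is standard normal, $V\ge0$ is independent of $Z$, $\mathbb EV=1$ and $\mathbb Ee^{V/\kappa}\le2$.

This covers normalized symmetric variance gamma and normal inverse Gaussian noise, and Merton noise with centred jumps. It holds with $\kappa=3$ if $V$ is an increment of mean one of a subordinator with jumps at most $1$.

**Definition 1.1.** An algorithm with $S\ge1$ bits and horizon $N$ is a recursion
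$$
M_t=\Phi_t(M_{t-1},y_t),\qquad \hat\theta_N=\Psi(M_N),
$$
in which $M_0$ is constant and $M_t$ takes at most $2^S$ values. The maps are arbitrary Borel maps and may depend on $N$, the law of $V$ and an independent random seed. The value $S=\infty$ stands for arbitrary off-line estimators. We write $N^*_S(r)$ for the least $N\ge1$ at which some such algorithm satisfies
$$
\mathbb P_{x^*}(|\hat\theta_N-\theta^*|\le r)\ge3/4\qquad\text{for all }x^*\in D .
$$

Every scheme in [7] is of this form when run with finite word length.

Throughout, $\ell=\log(1/r)$ and $r\le r_0$. The positive constants $c,C,r_0$ depend only on the model class and on $\kappa$, so all bounds are uniform in the law of $V$. We write $U\lesssim U'$ for $U\le\ell^CU'$, and $U\approx U'$ if this holds in both directions.

Define the residuals and their errors by
$$
\varepsilon_t(x)=(A^{-1}(\theta,q^{-1})y)_t-\mu,\qquad \xi_t(x)=\varepsilon_t(x)-w_t .
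$$
Then $\xi_t(x)$ is measurable with respect to $\mathcal F_{t-1}=\sigma(w_1,\dots,w_{t-1})$.

By compactness and Cauchy's estimates, the impulse responses of $A^{\pm1}$ and their Lipschitz constants in $\theta$ decay geometrically, uniformly on $\Theta$. Since $|w|/\sqrt\kappa\le V/\kappa+Z^2/4$, the noise has exponential tails. Hence the event
$$\Omega_0=\{|w_t|\le\ell^2\text{ for all }t\le r^{-3}\}$$
has probability at least $1-e^{-c\ell^2}$. On $\Omega_0$, for $t\le r^{-3}$,
$$
|y_t|\le\ell^3,\qquad|\varepsilon_t(x)-\varepsilon_t(x')|\le\ell^3|x-x'|. \tag{1}
$$

## 2. The information in a band of frequencies

Let $\varphi(u)=\mathbb Ee^{-u^2V/2}$ be the characteristic function of $w$, and put
$$K_a(z)=e^{-z^2/2a^2}=\mathbb Ee^{iZz/a}.$$
The sample mean of $K_a(\varepsilon_t(x))$ is the ECF of the residuals, averaged over a Gaussian band of frequencies of width $1/a$. Define
$$
b(a)=\mathbb E\varphi(Z/a)=\mathbb E\frac{a}{(a^2+V)^{1/2}},\qquad
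m(a)=\mathbb E Z^2\varphi(Z/a)=\mathbb E\frac{a^3}{(a^2+V)^{3/2}},
$$
and $g(a)=m(a)^2/b(a)$. The quantity $g(a)/a^2$ plays the role of $\psi^*C^{-1}\psi$ in [7]. For $0<\delta\le1$, $0\le s\le\delta$ and $1\le S\le\infty$ set
$$
J(\delta,s)=\sup_{a\ge s,\ a>0}\min(1,\delta^2/a^2)\,g(a),\qquad
\mathcal N_S(r)=\sup_{r\le\delta\le1}\frac1{J(\delta,\delta/S)} .
$$

Thus $J(\delta,s)$ measures the information per sample about an error of size $\delta$ in frequencies up to $1/s$. The function $J(\delta,0)$ is non-decreasing, so $\mathcal N_\infty(r)=1/J(r,0)$. The function $J(\delta,\delta)$ need not be monotone, and this is the source of the gap.

We also use
$$
F(a)=b(a)/a,\qquad p(a)=\mathbb P(V<a^2),\qquad G(a)=\mathbb E[V^{-1/2};V\ge a^2].
$$
A quotient with zero denominator is read as $+\infty$.

**Lemma 2.1.** Let $a>0$, $0<\delta\le1$ and $0<s\le W$.

(a) We have $g\le m\le b\le1$ and $b(a)\ge a/\sqrt{1+a^2}$. The functions $m,b$ are non-decreasing and $F$ is non-increasing.

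(b) $b(\delta)\le4J(\delta,\delta)^{1/2}$. Consequently $J(\delta,\delta)\ge\delta^2/32$ and $m(\delta)\le2J(\delta,\delta)^{3/4}$.

(c) $\min\{p(a),\,p(a)^2/(aG(a))\}\le16g(a)$.

(d) $\min\{p(s),\,p(s)^2/(sG(W))\}\le32\log(eW/s)\sup_{[s,W]}g$.

(e) Both $p(\delta^3)$ and $J(\delta,0)$ are at most $C\log(e/\delta)J(\delta,\delta^3)$.

*Proof.* Part (a) follows from the definitions and Jensen's inequality.

(b) Write $J=J(\delta,\delta)\le1$. We have $F'(a)=-m(a)/a^2$. For $a\ge\delta$ we also have $m(a)^2=g(a)aF(a)\le Ja^3F(a)/\delta^2$. Hence
$$-(\sqrt F)'(a)\le\frac{\sqrt J}{2\delta\sqrt a}.$$
Integrate from $\delta$ to $\delta/\sqrt J$ and use $F(a)\le1/a$. This gives $\sqrt{F(\delta)}\le2J^{1/4}\delta^{-1/2}$, which is the first claim. The other two follow from (a) and from $m(\delta)^2\le Jb(\delta)$.

(c) Use $m(a)\ge2^{-3/2}p(a)$ and $b(a)\le p(a)+aG(a)$.

(d) We first show that
$$
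\min\{m(s),\,m(s)^2/(sF(W))\}\le2\log(eW/s)\sup_{[s,W]}g. \tag{2}
$$
If $F(s)\le2F(W)$, this follows from $g(s)=m(s)^2/(sF(s))$. Otherwise
$$\int_s^W\frac{m(a)}{b(a)}\frac{da}a=\log\frac{F(s)}{F(W)}>\log2,$$
so some $a\in[s,W]$ has $g(a)\ge m(s)\log2/\log(W/s)$. This proves (2).

If $p(W)\ge WG(W)$, then (c) gives $p(s)\le p(W)\le16g(W)$. If not, then $F(W)\le2G(W)$, and (d) follows from (2) and $p(s)\le2^{3/2}m(s)$.

(e) Apply (2) with $s=\delta^3$ and $W=\delta$. Since $sF(\delta)\le\delta^2\le32J(\delta,s)$, we get $m(s)\le C\log(e/\delta)J(\delta,s)$. Finally, $p(s)\le2^{3/2}m(s)$, and $g(a)\le m(s)$ for $a\le s$. ∎

## 3. Recursive ECF with increasing bandwidth

The algorithms halve the error in successive blocks of data. In each block, candidates are eliminated by pairwise tests in the manner of Le Cam and Birgé, see [2]. The tests use betting supermartingales as in [14], so they need no variance estimates.

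**Lemma 3.1.** For real $\xi$ put $\tau=\min(1,|\xi|/a)$ and $\Delta=K_a(w)-K_a(w+\xi)$. Then
$$
\tfrac14m(a)\tau^2\le\mathbb E\Delta\le\tfrac12m(a)\xi^2/a^2,\qquad\mathbb E\Delta^2\le2b(a)\tau^2 .
$$

*Proof.* With $\eta=a^2/(a^2+V)$ we have
$$\mathbb EK_a(w+\xi)=\mathbb E\big[\eta^{1/2}e^{-\eta\xi^2/2a^2}\big]\le b(a).$$
The bounds on the mean follow from $1-e^{-u}\le u$, and from $1-e^{-u}\ge u/2$ on $[0,1/2]$. Next, $\Delta^2\le K_a(w)+K_a(w+\xi)$ gives $\mathbb E\Delta^2\le2b(a)$. Finally, $(K_a')^2\le K_a/a^2$ and the Cauchy–Schwarz inequality give $\mathbb E\Delta^2\le b(a)\xi^2/a^2$. ∎

A test is specified by a block $I\subset[1,r^{-3}]$ of $n$ consecutive times, a current estimate $\hat x$, a target $\delta\in[r,1]$, and a set of scales
$$
\mathcal A(s,s')=\{s,2s,4s,\dots\}\cap[s,s'],\qquad r^3\le s\le\delta\le s'\le16 .
$$
Put $h=\ell^{-8}s$ and $R=3+2\operatorname{diam}D$. Fix a maximal $h$-separated subset $D_h$ of $D$. The *candidates* are the points of $D_h$ within distance $R\delta$ of $\hat x$.

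For candidates $x,x'$, scales $a$, and powers of two $\gamma\in[r^4,1/2]$, accumulate
$$
\Lambda_{a,\gamma}(x',x)=\sum_{t\in I}\log\Big(1+\gamma\big[K_a(\varepsilon_t(x'))-K_a(\varepsilon_t(x))\big]\Big).
$$
Reject $x$ if $\Lambda_{a,\gamma}(x',x)\ge2\ell^2$ for some $a$, $\gamma$ and $x'$ with $|x'-x|>\delta/4$. The other candidates *survive*.

**Lemma 3.2.** Let $n\ge\ell^3$. With probability at least $1-e^{-c\ell^2}$ the following holds for every $\hat x$ with $|\hat x-x^*|\le(R-1)\delta$, even if each sum is computed with an error of at most $1$.

(a) The point $x^\circ\in D_h$ nearest to $x^*$ survives.

(b) If one of the scales satisfies $n\min(1,\delta^2/a^2)g(a)\ge\ell^{11}$, then all survivors lie within $\delta/3$ of $x^*$.

*Proof.* Fix $a$, $\gamma$ and a point $x\in D_h$ with $|x-x^*|\ge\delta/5$. There are at most $e^{C\ell}$ such triples, so we may discard an event of probability $e^{-c\ell^2}$ for each. We also discard the complement of $\Omega_0$.

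We first show that $|\xi_t(x)|\ge\ell^{-4}\delta$ for at least $cn$ times $t\in I$. If $|\theta-\theta^*|\le\ell^{-3}\delta/20$, then $|\mu-\mu^*|\ge\delta/10$, and (1) gives the claim for every $t$.

Otherwise let $\psi_j$ be the impulse response of $A(\theta^*)/A(\theta)-1$. It is the coefficient of $w_{t-j}$ in $\xi_t(x)$. Condition 1.1 gives
$$\|\psi\|_2\ge c|\theta-\theta^*|,\qquad|\psi_j|\le Ce^{-cj}|\theta-\theta^*|.$$
So for a constant $L$ there is $j\le L$ with $|\psi_j|\ge c\ell^{-3}\delta$. By the symmetry of $w_{t-j}$ and the Paley–Zygmund inequality, for $t>L$,
$$
\mathbb P\big(|\xi_t(x)|\ge|\psi_j|/2\mid\mathcal F_{t-L-1}\big)\ge\mathbb P(w\ge1/2)\ge c .
$$
Azuma's inequality along every $L$-th time proves the claim outside an event of probability $e^{-cn}$.

Put $\tau_t=\min(1,|\xi_t(x)|/a)$ and $\sigma_t=|\xi_t(x^\circ)|/a$. By (1), $\sigma_t\le\ell^{-5}\min(1,\delta/a)$. Therefore
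$$
T:=\sum_{t\in I}(\tau_t^2/8-\sigma_t^2)\ge cn\ell^{-8}\min(1,\delta^2/a^2). \tag{3}
$$
Let $d_t=K_a(\varepsilon_t(x^\circ))-K_a(\varepsilon_t(x))$, $m=m(a)$ and $b=b(a)$. Lemma 3.1 gives
$$
\mathbb E[d_t\mid\mathcal F_{t-1}]\ge m(\tau_t^2/4-\sigma_t^2/2),\qquad
\mathbb E[d_t^2\mid\mathcal F_{t-1}]\le4b(\tau_t^2+\sigma_t^2).
$$
The first inequality yields
$$
\mathbb E[1-\gamma d_t\mid\mathcal F_{t-1}]\le\exp\{-\gamma m(\tau_t^2/8-\sigma_t^2)\}. \tag{4}
$$
Hence $\mathbb E\exp\{\Lambda_{a,\gamma}(x,x^\circ)+\gamma mT\}\le1$. By Markov's inequality and (3), we may assume $\Lambda_{a,\gamma}(x,x^\circ)\le\ell^2$. Every point that could reject $x^\circ$ is at distance at least $\delta/5$ from $x^*$, so (a) follows.

For (b), take the stated scale. Since $m/b\ge g(a)\ge r^3$, one of the values $\gamma$ lies in $(m/(128b),\,m/(64b)]$. For $|u|\le1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. So for this $\gamma$, (4) also holds with $(1+\gamma d_t)^{-1}$ in place of $1-\gamma d_t$. Markov's inequality now gives
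$$
\Lambda_{a,\gamma}(x^\circ,x)\ge\gamma mT-\ell^2\ge c\ell^3-\ell^2>2\ell^2+1 .
$$
If $|x-x^*|>\delta/3$, then $|x-x^\circ|>\delta/4$, and $x$ is rejected. ∎

For $s>0$, the supremum defining $J(\delta,s)$ is attained at some $a\le8$, by Lemma 2.1(b). By Lemma 2.1(a), rounding $a$ up to the grid loses at most a factor $8$. Thus part (b) applies to $\mathcal A(s,16)$ whenever
$$
nJ(\delta,s)\ge8\ell^{11}. \tag{5}
$$

We may assume $N\le r^{-3}$, because $\mathcal N_S(r)\le32r^{-2}$ and surplus data can be ignored. Let $\delta_0,\delta_1,\dots$ be the sequence that starts in $(1/2,1]$, is halved at each step, and ends at $r$. It has at most $2\ell$ terms. Assign to these terms consecutive blocks of $n=\lfloor N/(2\ell)\rfloor$ observations.

**Algorithm 1** [Recursive ECF method with bandwidth factor $1\le B\le r^{-2}$]

Start from any $\hat x\in D$. On block $j$, run the test with target $\delta_j$ and scales $\mathcal A(\delta_j/B,16)$. Replace $\hat x$ by a survivor if there is one.

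Residuals are computed from a *record* of the last $\lceil\ell^2\rceil$ outputs, clipped at $\pm\ell^3$ and rounded to $\lceil\ell^2\rceil$ binary places. On $\Omega_0$ their error is at most $e^{-c\ell^2}$. Since $n$ and the Lipschitz constant of $K_a$ are at most $r^{-3}$, each running sum can be kept to accuracy $1/2$ in $C\ell^2$ bits.

**Algorithm 2** [Recursive ECF method with a buffer]

Run Algorithm 1 with $B=1$. During block $j$, also save the current record whenever the computed residual satisfies $|\varepsilon_t(\hat x)|\le\ell^4\delta_j$. The buffer holds $\ell^{10}\sqrt n$ records.

If the buffer has not overflowed by the end of the block, run a second test with scales $\mathcal A(r^3,2\delta_j)$, summing over the saved times only. Take the new $\hat x$ from the survivor set of smaller diameter. If it has overflowed, use the first test alone. Then empty the buffer.

Neither algorithm uses the law of $V$.

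**Theorem 3.1.** Assume Conditions 1.1 and 1.2, and let $r\le r_0$. For every $x^*\in D$, the final estimate satisfies $|\hat x-x^*|\le r$ with probability at least $1-r$ in each of the following cases.

(a) Algorithm 1 is run with $N\ge\ell^{13}\mathcal N_B(r)$. It uses at most $\ell^CB^{2d+2}$ bits.

(b) Algorithm 2 is run with $N\ge\ell^{14}\mathcal N_\infty(r)$. It uses at most $\ell^C\sqrt N$ bits.

*Proof.* We show by induction that $|\hat x-x^*|\le\delta_j$ after block $j$. This supplies the hypothesis of Lemma 3.2 for the next block. For the first block that hypothesis holds by the choice of $R$.

(a) Inequality (5) holds on every block, which gives the induction step. There are at most $(C\ell^8B)^{d+1}$ candidates, and $C\ell^2$ sums for each pair.

(b) Write $\delta=\delta_j$. At an unsaved time, (1) shows that every candidate has $|\varepsilon_t(x)|\ge\ell^4\delta/2$. Hence $K_a(\varepsilon_t(x))\le e^{-\ell^8/32}$ for $a\le2\delta$. Omitting these times changes each sum by less than $1/2$, so Lemma 3.2 applies to the second test whenever it is run.

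If $nJ(\delta,\delta)\ge8\ell^{11}$, then Lemma 3.2(b) applies to the first test. Suppose instead that $nJ(\delta,\delta)<8\ell^{11}$. By Lemma 2.1(e),
$$nJ(\delta,r^3)\ge nJ(r,r^3)\ge8\ell^{11}.$$
The maximizing scale is then below $\delta$, so Lemma 3.2(b) applies to the second test.

In this case the buffer does not overflow. Indeed, saved times have $|w_t|\le2\ell^4\delta$, and Lemma 2.1(a),(b) give
$$
n\,\mathbb P(|w|\le2\ell^4\delta)\le n\sqrt e\,b(2\ell^4\delta)\le Cn\ell^4b(\delta)\le C\ell^{19/2}\sqrt n .
$$
By Chernoff's bound, overflow has probability at most $e^{-\ell^2}$.

In either case the chosen survivor set has diameter at most $2\delta/3$ and contains a point within $\ell^{-8}\delta$ of $x^*$. This completes the induction. The total failure probability is at most $C\ell e^{-c\ell^2}\le r$. ∎

## 4. A lower bound for all recursive methods

We split the noise into a smooth part, which carries too little information, and rare precise samples, which a small memory cannot find. Write $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and let $\phi_v$ be the centred normal density with variance $v$.

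The first lemma is a form of a known inequality, compare [9]. Its useful feature is that the expectation is taken under just one of the two laws.

**Lemma 4.1.** Let $P,Q$ be laws of a finite sequence, given by transition kernels $P_i,Q_i$. If $\mathbb E_P\sum_i\mathsf h^2(P_i,Q_i)\le\epsilon$, then $\mathrm{TV}(P,Q)\le6\sqrt\epsilon$.

*Proof.* Let $(1+U_i)^2$, with $U_i\ge-1$, be the density of the absolutely continuous part of $Q_i$ with respect to $P_i$. Under $P$, conditionally on the past, $U_i$ has mean $-\mathsf h^2(P_i,Q_i)$ and second moment at most $2\mathsf h^2(P_i,Q_i)$. Thus
$$
\mathbb E\sum U_i^2\le2\epsilon,\qquad\mathbb E\Big|\sum U_i\Big|\le\sqrt{2\epsilon}+\epsilon,\qquad P(\min_i U_i<-1/2)\le8\epsilon .
$$
For $u\ge-1/2$ we have $\log(1+u)\ge u-u^2$. Therefore
$$
\mathrm{TV}(P,Q)\le\mathbb E\Big(1-\prod(1+U_i)^2\Big)_+\le8\epsilon+2\mathbb E\Big|\sum U_i\Big|+2\mathbb E\sum U_i^2\le14\epsilon+3\sqrt\epsilon .
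$$
This suffices if $\sqrt\epsilon\le1/6$, and otherwise the claim is trivial. ∎

**Lemma 4.2.** Let $r\le\delta\le1$, $\delta^3\le s\le\delta$ and $f(z)=\mathbb E[\phi_V(z);V\ge s^2]$. For every real $\xi$,
$$
\int\big(\sqrt{f(z-\xi)}-\sqrt{f(z)}\big)^2dz\le C\ell^5(1+\xi^2/\delta^2)J(\delta,s).
$$

*Proof.* Put $a_j=2^js$, and let $j_0\le C\ell$ be the first index with $a_{j_0}\ge1$. Write $f=\sum_{j\le j_0}f_j$, where $f_j$ is the contribution of $a_j^2\le V<a_{j+1}^2$ for $j<j_0$, and $f_{j_0}$ is the rest. Let $p_j=\int f_j$ and $t_j=\min(1,\xi^2/a_j^2)$.

By the Cauchy–Schwarz inequality the integral is at most $(j_0+1)\sum_jT_j$, where
$$
T_j=\int\frac{(f_j(z-\xi)-f_j(z))^2}{f(z-\xi)+f(z)}\,dz .
$$
Replace $f$ by $f_j$ in the denominator. Convexity and the formula $\mathsf h^2(\phi_v(\cdot-\xi),\phi_v)=1-e^{-\xi^2/8v}$ then give $T_j\le4p_jt_j$. In particular $T_{j_0}\le4\xi^2$.

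For $j<j_0$ there is a second bound. Put $a=\ell a_j$, so that $p_j\le p(a)$. If $|z|\le a$ or $|z-\xi|\le a$, the denominator is at least $cG(a)$. The remaining $z$ contribute at most $2\mathbb P(|Z|>\ell/2)\le\delta^2$.

Also $\|\phi_v(\cdot-\xi)-\phi_v\|_2^2=(\pi v)^{-1/2}(1-e^{-\xi^2/4v})$, so Minkowski's inequality gives $\|f_j(\cdot-\xi)-f_j\|_2^2\le p_j^2t_j/a_j$. The two bounds and Lemma 2.1(c) yield
$$
T_j\le C\ell\,t_j\min\Big\{p(a),\frac{p(a)^2}{aG(a)}\Big\}+\delta^2\le C\ell\,t_jg(a)+\delta^2 .
$$
Finally, $t_j\le\ell^2(1+\xi^2/\delta^2)\min(1,\delta^2/a^2)$ and $\delta^2\le32J(\delta,s)$. Summing over $j$ proves the lemma. ∎

The next lemma adapts the needle bound of [12], from which we take the idea of cutting time into random intervals with at most one special sample each. Here the special samples may depend on a real-valued state, and they feed back into it. We write $\mathsf I$ for mutual information.

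**Lemma 4.3.** Let $N$ be a power of two, and let $X_t=\Xi_t(X_{t-1},\omega_t)$ with $X_0$ constant. Under $P^0$ let the $\omega_t$ be independent with law $\nu$. Under $P'_x$ let the conditional law of $\omega_t$ given the past be
$$(1-p)\nu+pQ_x(\cdot\mid X_{t-1}).$$
Let $\pi$ be a law on the indices $x$, and let $\beta>0$. Suppose that under $P^0$:

(i) $\mathsf I(\omega_1,\dots,\omega_{t-k_0};X_t)\le H$ for all $t>k_0$;

(ii) $\beta\int Q_x(\cdot\mid X_{t-1})\,\pi(dx)\le\nu$ with probability at least $1-\alpha_t$.

Then the total variation distance between the laws of $X_N$ under $P'_x$ and $P^0$, averaged over $\pi$, is at most
$$
6\Big\{p\sum_{t\le N}\alpha_t+(k_0+H/\beta)\big(p+Np^2\log_2N\big)\Big\}^{1/2}.
$$

*Proof.* Generate $P'_x$ by marking each time independently with probability $p$ and using $Q_x$ at the marked times. Starting from $\{1,\dots,N\}$, repeatedly halve every interval that contains at least two marks. Let $\mathcal C$ record the final intervals and their numbers of marks.

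Given $\mathcal C$, the marks are independent and uniform in the occupied intervals. A given proper dyadic interval of length $L$ is final and occupied only if both it and its sibling contain a mark. This has probability at most $(Lp)^2$. The whole interval is final and occupied with probability at most $Np$. Hence
$$
\mathbb E\sum_{I\text{ occupied}}\frac1{|I|}\le p+Np^2\log_2N,\qquad
\mathbb E\sum_{I\text{ occupied}}\frac1{|I|}\sum_{t\in I}\alpha_t=p\sum_t\alpha_t. \tag{6}
$$

Fix $\mathcal C$ and $x$. Under both laws, the values of $X$ at the right endpoints of the intervals form a Markov chain. The two kernels agree on unoccupied intervals.

Let $I$ be occupied, with right endpoint $t_1$. Let $\mathcal K_t(\cdot\mid X_t)$ be the law of $X_{t_1}$ obtained by running the recursion from $X_t$ with independent $\nu$-distributed inputs. Put
$$
\chi_t(X,\omega)=\mathsf h^2\big(\mathcal K_t(\cdot\mid\Xi_t(X,\omega)),\ \mathcal K_{t-1}(\cdot\mid X)\big).
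$$
Within $I$, the inputs before the mark have law $\nu$ in both chains. By joint convexity, the $P^0$-expectation of $\mathsf h^2$ between the two kernels on $I$ is at most
$$
\frac1{|I|}\sum_{t\in I}\mathbb E^0\int\chi_t(X_{t-1},\omega)\,Q_x(d\omega\mid X_{t-1}).
$$

Now average over $\pi$. The law $P^0$ does not depend on $x$, so by (ii) the $t$-th summand becomes at most $\alpha_t+\beta^{-1}\mathbb E^0\chi_t(X_{t-1},\omega_t)$. Since $\mathsf h^2$ is bounded by the Kullback–Leibler divergence,
$$
\mathbb E^0\chi_t(X_{t-1},\omega_t)\le\mathsf I(\omega_t;X_{t_1}\mid\omega_1,\dots,\omega_{t-1}).
$$
By the chain rule and (i), these terms sum to at most $H$ over $t\le t_1-k_0$. Each of the last $k_0$ summands is at most $1$. So $I$ contributes at most
$$\frac1{|I|}\Big(k_0+H/\beta+\sum_{t\in I}\alpha_t\Big).$$
Apply Lemma 4.1 with $P=P^0$, and average over $x$ and $\mathcal C$ using Jensen's inequality and (6). ∎

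These lemmas give a lower bound for every memory size.

**Theorem 4.1.** Assume Conditions 1.1 and 1.2. For $r\le r_0$ and all $1\le S\le\infty$,
$$N^*_S(r)\ge\ell^{-8}\mathcal N_S(r).$$

*Proof.* Fix $\delta\in[r,1]$. Put $s=\max(\delta/S,\delta^3)$ and $J=J(\delta,s)\le J(\delta,\delta/S)$. It suffices to prove $N_S^*(r)\ge\ell^{-8}/J$.

By Lemma 2.1(b), this is trivial if $\delta$ exceeds a positive constant. We may therefore assume $\delta\le1/3$ and choose $\theta_0,\theta_1\in\Theta$ with $|\theta_0-\theta_1|=3\delta$. If the claim fails, some algorithm succeeds with a horizon $N$ that is a power of two and satisfies $NJ\le2\ell^{-8}$. In particular $N\le r^{-2}$.

Under the prior $\pi$, let $\theta$ be uniform on $\{\theta_0,\theta_1\}$ and let $\mu\sim N(0,\delta^2)$ be independent of it. The event that $|\mu|\le3\delta$ and the algorithm succeeds has probability greater than $0.74$. Fix a random seed for which this remains true. Put
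$$
p=p(s),\qquad W=\ell^2\delta,\qquad\beta=\delta G(W)/e\le1 .
$$

*Step 1: precise samples are rare.* We claim that either $Np\le1/100$, or
$$
S<\infty,\qquad\beta>0,\qquad Sp^2/\beta\le C\ell^5J. \tag{7}
$$
Suppose $Np>1/100$. Then $p>\ell^8J/200$. Lemma 2.1(e) excludes $s=\delta^3$, so $s=\delta/S$. Since $\sup_{[s,W]}g\le\ell^4J$, Lemma 2.1(d) gives $p^2/(sG(W))\le C\ell^5J$, which is (7). In both cases $p\le1/2$.

*Step 2: the other samples may be decoupled from $x$.* Define
$$
\omega=A^{-1}(\theta_0)y,\qquad u(\theta)=\big(A^{-1}(\theta_0)-A^{-1}(\theta)\big)y .
$$
Then $u_t(\theta)$ depends only on the past, and under $\mathbb P_x$ we have $\omega_t=w_t+\mu+u_t(\theta)$.

Let $\bar u_t$ be $u_t$ clipped to $[-W,W]$. Let $Q_x$ be the law of $w+\mu+\bar u_t(\theta)$ given the past and $V<s^2$; it is irrelevant if $p=0$. With $f$ from Lemma 4.2, let $\nu$ have density $f/(1-p)$. Define $P'_x$ and $P^0$ from $\nu$ and $Q_x$ as in Lemma 4.3.

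If $|u_t(\theta)|\le W$, the kernels of $\mathbb P_x$ and $P'_x$ share the component $pQ_x$. Their other components are translates of $f$ that differ by the shift $\mu+u_t(\theta)$. For $|\mu|\le3\delta$, stability and the exponential tails of $w$ give
$$
\mathbb E_x(\mu+u_t(\theta))^2\le C\delta^2,\qquad\mathbb P_x(|u_t(\theta)|>W)\le e^{-c\ell^2}.
$$
Lemma 4.2 and Lemma 4.1, with $P=\mathbb P_x$, now give
$$
\mathrm{TV}(\mathbb P_x,P'_x)\le6\big(C\ell^5NJ+Ne^{-c\ell^2}\big)^{1/2}\le0.1. \tag{8}
$$

*Step 3: the memory misses the precise samples.* If $Np\le1/100$, then $\mathrm{TV}(P'_x,P^0)\le1/100$ by coupling. Otherwise (7) holds, and we check the hypotheses of Lemma 4.3.

Write $A_{\pm,i}=A_\pm(\theta_i,q^{-1})$ and define $v$ by $y=A_{+,0}A_{+,1}v$. Then
$$
\omega=A_{-,0}A_{+,1}v,\qquad u(\theta_1)=(A_{-,0}A_{+,1}-A_{-,1}A_{+,0})v .
$$
Put $\zeta_t=(v_{t-2k+1},\dots,v_t)$ and $X_t=(M_t,\zeta_t)$. Then $X_t$ is a function of $(X_{t-1},\omega_t)$, and $Q_x$ depends on the past only through $\zeta_{t-1}$.

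Given $\omega_1,\dots,\omega_{t-2k}$, the vector $\zeta_t$ is a volume-preserving affine image of the last $2k$ inputs. Under $P^0$ its conditional density is therefore at most $s^{-2k}$. Also $\mathbb E^0|v_t|\le C$ by stability. Mutual information is at most the mean divergence of the conditional law from any fixed law. Taking the fixed density $\prod_i\frac12e^{-|z_i|}$, we get
$$
\mathsf I(\omega_1,\dots,\omega_{t-2k};\zeta_t)\le2k\log(2/s)+C\le C\ell .
$$
Adding $M_t$ increases this by at most $S$. So (i) holds with $k_0=2k$ and $H=S+C\ell$.

The measure $\int Q_x\,\pi(dx)$ is a mixture of laws $N(u,\sigma^2)$ with $|u|\le W$ and $\delta^2\le\sigma^2\le2\delta^2$. For $V\ge W^2$,
$$
\frac{(z-u)^2}{2\sigma^2}\ge\frac{(z-u)^2}V\ge\frac{z^2}{2V}-1,
\qquad\text{so}\qquad
\phi_V(z)\ge\frac{\delta}{e\sqrt V}\,\phi_{\sigma^2}(z-u).
$$
Taking the expectation over $\{V\ge W^2\}$ gives (ii) with $\alpha_t=0$.

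Since $p\le100Np^2$, Lemma 4.3 and (7) bound the averaged distance between the laws of $M_N$ by $C(\ell^7NJ)^{1/2}\le0.1$.

*Step 4: conclusion.* Under $P^0$ the estimate is independent of $\theta$. Since $3\delta>2r$, it succeeds with probability at most $1/2$. By (8) and Step 3, the event chosen at the start has probability at most $0.7$. This is a contradiction. ∎

## 5. On-line versus off-line identification

The upper and lower bounds combine into the main result.

**Theorem 5.1.** Assume Conditions 1.1 and 1.2, with $\theta^*$ and $\mu^*$ unknown. There is a constant $C$ such that the following holds for $r\le r_0$.

(a) The off-line sample size is
$$N^*_\infty(r)\approx\mathcal N_\infty(r)=\frac1{J(r,0)}.$$

(b) For $S\ge\ell^C$,
$$
\frac{\mathcal N_1(r)}S\lesssim N^*_S(r)\lesssim\mathcal N_1(r)=\sup_{r\le\delta\le1}\frac1{J(\delta,\delta)}\lesssim N^*_\infty(r)^{4/3}.
$$

(c) For $S\ge\ell^CN^*_\infty(r)^{1/2}$ we have $N^*_S(r)\approx N^*_\infty(r)$.

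*Proof.* Parts (a) and (c) follow from Theorems 3.1(b) and 4.1. The second inequality in (b) is Theorem 3.1(a) with $B=1$.

For $\delta/S\le a\le\delta$, Lemma 2.1(a) gives $g(a)\le Sg(\delta)$. Hence $\mathcal N_S\ge\mathcal N_1/S$, and Theorem 4.1 gives the first inequality.

For the last one, let $r\le\delta\le1$. If $a\ge\delta$, then $\min(1,r^2/a^2)g(a)\le J(\delta,\delta)\le1$. If $a<\delta$, then $g(a)\le m(\delta)\le2J(\delta,\delta)^{3/4}$ by Lemma 2.1(b). Thus $J(r,0)\le2J(\delta,\delta)^{3/4}$, that is, $\mathcal N_1\le(2\mathcal N_\infty)^{4/3}$. ∎

An off-line method thus needs enough information at the target accuracy only. A recursion with small memory needs enough at every intermediate accuracy.

If $g(a)\le Kg(a')$ whenever $a\le a'\le1$, then $\mathcal N_1\le K\mathcal N_\infty$, and recursion costs only $K$ times logarithmic factors. A loss can appear when the law of $V$ has a gap, as the next lemma quantifies.

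**Lemma 5.1.** Suppose $\mathbb P(V<\sigma^2)\le p$ for some $\sigma\le1$. Then
$$
J(\delta,\delta/S)\le C\big(Sp^2/\delta+\delta^2/\sigma^6\big),\qquad J(\delta,0)\le p+\delta^2/\sigma^2 .
$$
If in addition $\mathbb P(V\le r^2)\ge p/2$ and $r\le p\sigma$, then $J(r,0)\ge p/64$.

*Proof.* We have $m(a)\le p+\min(1,a^3/\sigma^3)$. For $a\le1$, Lemma 2.1(a) then gives $g(a)\le C(p^2/a+a^5/\sigma^6)$. For $a>1$ use $g\le1$. This proves the first bound, and $g\le m$ proves the second.

For the third, $m(r)\ge2^{-5/2}p$ and $b(r)\le p+r/\sigma\le2p$. ∎

Let $\Pi$ be Poisson with mean $\lambda\ge1$, and take
$$
V=\Pi/\lambda. \tag{9}
$$
Then $w$ is an increment of a compound Poisson process with Gaussian jumps, and Condition 1.2 holds with $\kappa=3$.

**Corollary 5.1.** Assume Condition 1.1. For the noise (9), unknown drift, $r=e^{-2\lambda}$ and large $\lambda$,
$$
N^*_\infty(r)\approx e^\lambda,\qquad N^*_S(r)\gtrsim(e^{2\lambda}/S)^{2/3}.
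$$
Hence neither the exponent $4/3$ nor the exponent $1/2$ in Theorem 5.1 can be lowered.

*Proof.* Apply Lemma 5.1 with $p=e^{-\lambda}$ and $\sigma^2=1/\lambda$. It gives $p/64\le J(r,0)\le2p$.

For $S\le p^{-2}$, the choice $\delta=(Sp^2)^{1/3}$ gives $\mathcal N_S(r)\ge c\lambda^{-3}(Sp^2)^{-2/3}$. For larger $S$ the claimed lower bound is trivial. Now use Theorems 4.1 and 5.1(a). ∎

In this corollary the noise changes with the accuracy. Superposing such noises gives a separation of convergence rates for one fixed process.

**Theorem 5.2.** There are a subordinated Brownian motion whose increments satisfy Condition 1.2, and integers $N_j\to\infty$, with the following property. For every model class satisfying Condition 1.1, every $0<\epsilon<1/2$ and all large $j$:

(a) Algorithm 2, with $N_j$ observations and $N_j^{1/2+o(1)}$ bits, has error at most $N_j^{-j/2}$ with probability tending to $1$, uniformly in $x^*\in D$.

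(b) Every algorithm with $N_j$ observations and $N_j^{1/2-\epsilon}$ bits satisfies
$$\sup_{x^*\in D}\mathbb P_{x^*}\big(|\hat\theta_{N_j}-\theta^*|>N_j^{-1/2-\epsilon}\big)>1/4 .$$

*Proof.* Let $\lambda_1=1$ and $\lambda_{j+1}=e^{2j\lambda_j}$. Take independent Poisson variables $\Pi_j$ with means $\lambda_j$, and put
$$
V=c_0\sum_j\Pi_j/\lambda_j^2,\qquad c_0=\Big(\sum_j1/\lambda_j\Big)^{-1}<1 .
$$
This is an increment of mean one of a subordinator with jumps at most $1$. Set
$$
p_j=e^{-\lambda_1-\dots-\lambda_j},\qquad\sigma_j^2=c_0/\lambda_j^2,\qquad r_j=2e^{-j\lambda_j}.
$$
Then $\mathbb P(V<\sigma_j^2)\le p_j$. The terms of $V$ with index above $j$ have total mean at most $r_j^2/2$, so Markov's inequality gives $\mathbb P(V\le r_j^2)\ge p_j/2$. For large $j$ we also have $r_j\le p_j\sigma_j$. Lemma 5.1 therefore gives $\mathcal N_\infty(r_j)\le64/p_j$.

Put $N_j=\lceil64\log^{14}(1/r_j)/p_j\rceil$. Then $\log N_j\sim\lambda_j$, $p_j=N_j^{-1+o(1)}$ and $\sigma_j=N_j^{-o(1)}$. Part (a) follows from Theorem 3.1(b) with accuracy $r_j$.

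For (b), take $S=N_j^{1/2-\epsilon}$ and $\delta=N_j^{-1/2-\epsilon/2}$. Lemma 5.1 gives $J(\delta,\delta/S)\le N_j^{-1-\epsilon/2+o(1)}$. Theorem 4.1 with accuracy $\delta$ then gives $N^*_S(\delta)>N_j$. ∎

## 6. A system with known noise characteristics

The proof of Theorem 4.1 hides the precise samples by randomizing the drift. We now show that the gap survives without this device. Consider
$$
y_t=\theta^*y_{t-1}+w_t,\qquad|\theta^*|\le1/2,
$$
with the noise (9) and known zero drift. Put $p=e^{-\lambda}$ and $r=p^2$. Let $N^\circ_S$ be the sample size of Definition 1.1 for this model.

The law of $w$ consists of an atom of mass $p$ at zero and a density $f$. For large $\lambda$ we have $f\le\sqrt\lambda$ everywhere and $f\ge c$ on $[-3,3]$.

**Theorem 6.1.** For this model and large $\lambda$,
$$
N^\circ_\infty\lesssim e^\lambda,\qquad N^\circ_S\gtrsim(e^{3\lambda}/S)^{2/5}.
$$
Moreover $N^\circ_S\lesssim e^{6\lambda/5}$ for $S\ge\lambda^C$.

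*Proof.* The off-line bound is contained in Corollary 5.1.

*Lower bound.* Let $N\le\lambda^{-1}(Sp^3)^{-2/5}$ be a power of two. Fix a small constant $\eta>0$. Put $\delta=\eta(\lambda N)^{-1/2}$ and let $\pi$ be uniform on $[-\delta,\delta]$. As before, we may fix the random seed.

In Lemma 4.3 take $\omega_t=y_t$, $X_t=(M_t,y_t)$ and $\nu=f/(1-p)$. Let $Q_\theta$ be the point mass at $\theta y_{t-1}$. The kernels of $\mathbb P_\theta$ and $P'_\theta$ satisfy $\mathsf h^2\le\lambda\theta^2y_{t-1}^2/8$. So Lemma 4.1 gives $\mathrm{TV}(\mathbb P_\theta,P'_\theta)\le C\eta$.

If $Np\le1/100$, then $\mathrm{TV}(P'_\theta,P^0)\le1/100$. Otherwise put $\rho=\eta/(Np\sqrt\lambda)$. Hypothesis (i) holds with $k_0=1$ and $H=S$, because $y_t$ is independent of the past under $P^0$.

The $\pi$-average of $Q_\theta$ is uniform on $[-\delta|y_{t-1}|,\delta|y_{t-1}|]$. So the inequality in (ii) holds with $\beta=c\delta\rho$ whenever $\rho\le|y_{t-1}|\le1/\delta$. We may thus take $\alpha_1=1$ and $\alpha_t=C(\rho\sqrt\lambda+\delta^2)$ for $t>1$. The expression in braces in Lemma 4.3 is at most
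$$
C(p+\eta)+C\eta^{-2}\lambda^2SN^{5/2}p^3=C\eta+o(1).
$$
An estimate independent of $\theta$ succeeds with probability at most $r/\delta=o(1)$. For small $\eta$, the average success probability of the algorithm is therefore below $3/4$.

*Upper bound.* Now put $\delta=p^{3/5}$ and $\rho=p^{1/5}$, so that $\delta\rho^2=p$. By Theorem 3.1(a) and Lemma 2.1(b), $\lambda^Cp^{-6/5}$ observations yield an estimate with $|\hat\theta-\theta^*|\le\delta$, with probability $1-o(1)$.

From then on, keep all numbers to accuracy $p^5$ and inspect every $\lceil\lambda\rceil$-th time $t$.

- If $\rho\le|y_{t-1}|\le2\rho$ and $|y_t-\hat\theta y_{t-1}|\le3\delta\rho$, call $t$ a *proposal* and overwrite $\tilde\theta$ by $y_t/y_{t-1}$.
- If $1\le|y_{t-1}|\le2$ and $|y_t-\tilde\theta y_{t-1}|\le p^3$, stop and output $\tilde\theta$.

Stopping at a time with $w_t=0$ gives error at most $2p^3\le r$. Within $\lambda^Cp^{-6/5}$ steps, stopping at a time with $w_t\ne0$ has probability $o(1)$, because $f\le\sqrt\lambda$. It remains to show that the algorithm stops in time.

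Call a proposal *true* if $w_t=0$, and *false* otherwise. Call an inspected time a *confirmation* if $w_t=0$ and $1\le|y_{t-1}|\le2$. Suppose $|y|\le\ell^3$ at the previous inspection. Given the past up to that inspection, Chebyshev's inequality gives $|y_{t-2}|\le2$ with probability at least $1/2$. The bounds on $f$ then give the following conditional probabilities:

- at least $c\rho p$ for a true proposal;
- at most $C(p+\sqrt\lambda\rho)\sqrt\lambda\,\delta\rho\le C\lambda p$ for a false proposal;
- between $cp$ and $p$ for a confirmation.

By (1), the proviso $|y|\le\ell^3$ is ever violated only with probability $o(1)$. We may therefore count a violation as a stop.

Divide the inspections into rounds of length $2T$, where $T=\lfloor c_1/(\lambda p)\rfloor$ and $c_1$ is small. The first half of a round contains a true proposal with conditional probability at least $c\rho/\lambda$.

After the first such proposal, the next $T$ inspections contain neither a false proposal nor a confirmation with probability at least $1/2$. Summing over the time of the first confirmation, one occurs before any false proposal with probability at least $cTp/2$.

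Each round therefore stops the algorithm with conditional probability at least $c\rho/\lambda^2$. So $\lceil\lambda^3/\rho\rceil$ rounds suffice with probability $1-o(1)$, and they use at most $C\lambda^3p^{-6/5}$ observations. ∎

*Remark.* Theorem 5.1 determines the sample size, up to logarithmic factors, for polylogarithmic memory and for memory above the square-root level. Between these levels, Theorems 3.1(a) and 4.1 involve the same function $\mathcal N_S$, but the memory sizes are $\ell^CS^{2d+2}$ and $S$. The exact trade-off there remains open. So do the cases of asymmetric noise and of general systems with known drift.
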